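# Trading Speed for Alarms in Pursuit on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a pursuer that must intercept an evader on a directed acyclic road network with known travel times, and that gains information only by visiting time-stamping sensors at the nodes. We ask how fast it must be to replace a pursuer of speed $u$ that hears every sensor remotely, the moment it is triggered. For networks of out-degree at most $\Delta$ with an arbitrary pursuer metric, we find the exact threshold. At any speed $w$ at or above it, a sweeping policy guarantees capture with a fraction $1-(2\Delta-1)/w$ of the other pursuer's entrance delay, and this fraction is best possible. Below it, there are trees on which remote alarms permit a positive delay but no sensor-visiting policy does. For $\Delta=2$ the threshold lies between $3u+4$ and $3u+5$, in units of the evader's speed. We further determine the threshold in the Euclidean plane, asymptotically as $\Delta\to\infty$. Finally, we find the exact worst-case loss of node-sweeping policies against unrestricted sensor-visiting policies on trees, for every pair of speeds.

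## 1 Introduction

The outcome of a pursuit depends on how fast the pursuer moves and on what it knows. The effect of information has been studied in Cops-and-Robbers games with alarms, witnesses or limited visibility [2, 3, 6], and in differential games [1, 10].

In this paper, we consider pursuit on a road network whose sensors can be read only by traveling to them. Sundaram, Kalyanam and Casbeer [11] single out this feature as the difference between their problem and the alarm and witness games of [2, 3]. We ask how large the difference is. If the sensors have no long-range transmitters, can a faster vehicle make up for it, and how much faster must it be? It is not clear in advance that any speed independent of the size of the network will do. While the pursuer is away reading one sensor, the evader may leave through another.

Earlier work on this setting treats Manhattan grids [9] and gives an exponential-time algorithm for the largest entrance delay that permits guaranteed capture [8]. In [11], this delay is shown to be NP-hard to approximate on trees. That paper also introduces *node-sweeping* policies and optimizes over them in linear time on bounded-degree trees. It evaluates their loss numerically on one network. To our knowledge, no worst-case comparison is known between these policies and general ones, or between either class and a pursuer that receives alarms. The idea of measuring information in units of speed is due to Kalyanasundaram and Pruhs [7], in online scheduling. Frederickson and Wittman [5] study the speed needed to meet time windows that are given in advance.

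We make three contributions, all for networks of out-degree at most $\Delta$. First, we determine exactly the speed needed to replace alarms and the fraction of the delay that can be retained. Sweeping policies attain both bounds, and on trees they do so separately for each evader path. Second, we find the asymptotic threshold for large $\Delta$ when the nodes lie in the Euclidean plane. Third, we determine exactly the speed at which node-sweeping policies compete with all sensor-visiting policies on trees. The two thresholds behave differently for fast pursuers and fixed $\Delta$. The speed ratio that pays for node-sweeping tends to $1$, whereas the ratio that pays for the lack of alarms tends to a constant that is at least $3$.

## 2 The Pursuit-Evasion Problem With and Without Alarms

**Definition 1.** An *instance* consists of a finite directed acyclic graph with node set $V$ and a single source $s$, an evader travel time $\ell(v,v')>0$ for each edge, and a metric $d$ on $V$ with $d(v,v')\le \ell(v,v')$ on every edge. Nodes without outgoing edges are *goals*. Throughout, $\Delta\ge2$ is a bound on the out-degree.

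The evader leaves $s$ at time $0$ and follows a path to a goal without stopping. The sensor at a node is green until the evader arrives. From then on it is red and shows the arrival time.

A pursuer of *speed* $w>0$ needs time $d(v,v')/w$ to fly between two nodes, and it may wait. It enters at $s$ at a time $D\ge0$, called its *delay*. Capture occurs if it is at a node, possibly a goal, when the evader arrives there. For $w\ge1$ this is the model of [11], except that we exclude zero lengths and allow real ones.

To describe positions in flight, we identify each node $v$ with the vector $d(v,\cdot)\in\mathbb R^V$ under the maximum norm. This embedding is isometric. We allow any $w$-Lipschitz curve in $\mathbb R^V$ as a trajectory, which covers turning in mid-flight in any space that contains the nodes. The policies that we construct only fly between nodes and wait at them.

For a path $p$ starting at $s$, let $v(p)$ be its last node and $t(p)$ its total evader travel time. In *scenario* $p$, the sensors on $p$ turn red at the corresponding times and all others stay green. If $v(p)$ is not a goal, this is a fictitious scenario in which the evader vanishes at $v(p)$. Any decision rule can be run in such a scenario, by letting it stop once its observations fit no real path.

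**Definition 2.** A *policy* of speed $w$ and delay $D$ assigns to each scenario $p$ a $w$-Lipschitz curve $\gamma_p:[0,\infty)\to\mathbb R^V$ that equals $s$ on $[0,D]$.

- It is an *alarm policy* if $\gamma_p=\gamma_q$ on $[0,\tau]$ whenever all sensors have the same states in $p$ and $q$ before time $\tau$.
- It is a *local policy* if $\gamma_p=\gamma_q$ on $[0,\tau]$ whenever the sensors visited by $\gamma_p$ before time $\tau$ have the same states in $p$ and $q$ at the moments of those visits.

Every local policy is an alarm policy. A policy *captures at* $q$ if $t(q)\ge D$ and $\gamma_q(t(q))=v(q)$. It *guarantees capture* if it captures at some prefix of every path from $s$ to a goal.

On a tree we identify each path with its last node. We say that a trajectory *reads* a node $z$ if it is at $z$ at some time $\tau\ge t(z)$. Following [11], a local policy on a tree is *node-sweeping* if it visits a node only after identifying the eventual states of all nodes of smaller depth.

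Let $A_w$, $D_w$ and (on trees) $S_w$ be the suprema of the delays with which an alarm, local or node-sweeping policy of speed $w$, respectively, guarantees capture. Then $0\le S_w\le D_w\le A_w$, and all three are nondecreasing in $w$. We consider the following problems.

**Problem 1** (*Value of Alarms*). Given $\Delta$, $u$ and $w$, find the infimum of $D_w/A_u$ over instances with $A_u>0$.

**Problem 2** (*Cost of Node-Sweeping*). Given $\Delta$, $u$ and $w$, find the infimum of $S_w/D_u$ over trees with $D_u>0$.

## 3 Sweeping Behind a Virtual Pursuer

In this section, we show how a fast pursuer can use a simulation of a slower one to plan its sensor visits.

### 3.1 The Threshold Speeds

Fix $0<u<w$ and $a\in\{u,-u\}$. The choice $a=u$ will correspond to Problem 1, and $a=-u$ to Problem 2. Define

$$
r(x)=u+1+ax,\qquad \beta=\frac{w+a}{w-a},\qquad y_k=\frac{u+1}{a}(\beta^k-1),\qquad x_k=y_{k-1}+\frac{r(y_{k-1})}{w-a}.
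$$

We have $r(y_k)=(u+1)\beta^k>0$ and $r(x_k)=r(y_{k-1})\,w/(w-a)$. It follows that

$$
y_{k-1}=x_k-\frac{r(x_k)}{w},\qquad y_k=x_k+\frac{r(x_k)}{w}, \tag{1}
$$

and so $0=y_0<x_1<y_1<x_2<\cdots$. Put

$$
B=y_{\Delta-1}=\Big(1+\frac1u\Big)\left|\Big(\frac{w+a}{w-a}\Big)^{\Delta-1}-1\right|,\qquad \kappa=1-\frac{2\Delta-1}{w}.
$$

As a function of $w\in(u,\infty)$, the difference $B-\kappa$ is continuous and strictly decreasing. It is positive near $u$ and tends to $-1$ at infinity.

**Definition 3.** The *threshold* $w_a$ is the unique $w>u$ at which $B=\kappa$. We write $w_+$ for $a=u$ and $w_-$ for $a=-u$.

Thus $w\ge w_a$ implies $0<B\le\kappa<1$, and in particular $w>2\Delta-1$.

### 3.2 Visiting Nodes From a Moving Base

The next lemma schedules visits to nodes that lie near a slow trajectory. Its rule is a version of the classical earliest-finish-time rule for interval scheduling.

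**Lemma 1.** *Let $\gamma$ be $u$-Lipschitz, let $w>u$, and suppose $B\le1$. Consider at most $\Delta$ nodes $v_i$, with numbers $t_i,\lambda_i\ge0$ such that*

$$
\|\gamma(t_i+x\lambda_i)-v_i\|\le\lambda_i\,r(x)\qquad\text{for }0\le x\le1 .
$$

*Then there is a route of speed $w$ that starts at some $v_j$ at time $t_j$ and visits every $v_i$ during $[t_i,\,t_i+B\lambda_i]$.*

*Proof.* We serve one node per round. In round $k$, each unserved node $i$ has a candidate visit time $X_i^k$, where $X_i^1=t_i$. Its *return time* is the least $f\ge X_i^k$ with $\|v_i-\gamma(f)\|\le w(f-X_i^k)$. This exists because $w>u$.

Serve a node with the least return time, at its candidate time, and call that return time $f_k$. For the remaining nodes, set

$$
X_i^{k+1}=\max\{t_i,\ f_k+\|\gamma(f_k)-v_i\|/w\}.
$$

By the triangle inequality through $\gamma(f_k)$, consecutive visits can be made at speed $w$.

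We claim that $X_i^k\le t_i+\lambda_iy_{k-1}$ for each node $i$ that is unserved at the start of round $k$. This holds for $k=1$. Suppose it holds for some $k\le\Delta-1$, and put $f=t_i+\lambda_ix_k$. Since $x_k\le B\le 1$, the hypothesis and (1) give

$$
\|\gamma(f)-v_i\|\le\lambda_ir(x_k)=w\lambda_i(x_k-y_{k-1})\le w(f-X_i^k).
$$

So the return time of $i$ is at most $f$, and hence $f_k\le f$. The function $\tau\mapsto\tau+\|\gamma(\tau)-v_i\|/w$ is increasing because $u<w$. If $i$ is still unserved, we therefore obtain

$$
X_i^{k+1}\le f+\lambda_ir(x_k)/w=t_i+\lambda_iy_k .
$$

There are at most $\Delta$ rounds and $y_{\Delta-1}=B$, so the lemma follows. ∎

### 3.3 From Guides to Sweeping Policies

We now attach to each path a number $\lambda$ that measures how long the slow pursuer remains out of contact with the evader.

**Definition 4.** Consider an alarm policy of speed $u$ and delay $D$. An *$a$-guide* for it is a function $\lambda\ge0$ on paths with the following properties, where $e=t+\lambda$ and $q$ is any one-edge extension of a path $p$.

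1. $e(s)=D$ and $e(q)\ge e(p)$.
2. $\|\gamma_p(t(q)+x\lambda(q))-v(q)\|\le\lambda(q)\,r(x)$ for $0\le x\le1$.
3. If the policy captures at $q$, then $\lambda(q)=0$.

The *window* of a path $p$ is the interval $[t(p),\,t(p)+\kappa\lambda(p)]$.

**Lemma 2.** *Let $\lambda$ be an $a$-guide and let $w\ge w_a$. A pursuer of speed $w$ that is at $v(p)$ during the window of $p$ has a route that visits $v(q)$ during the window of $q$, for every one-edge extension $q$ of $p$.*

*Proof.* Shift time so that $t(p)=0$. Write $v_i,t_i,\lambda_i,e_i$ for the values at the extensions, ordered so that $t_1\le\dots\le t_m$. Then $d(v(p),v_i)\le t_i$ and $e_i\ge\lambda(p)$.

The pursuer waits until time $\kappa\lambda(p)$. By making out-and-back trips in the given order, and waiting where necessary, it could visit each $v_j$ at time

$$
\tau_j=\kappa\lambda(p)+\frac{2(t_1+\dots+t_{j-1})+t_j}{w}.
$$

Let $J$ be the first index with $\tau_J\le t_J$, or $J=m+1$ if there is none. For $j<J$, the pursuer visits $v_j$ at time $\tau_j$. This time lies in the window, since

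$$
t_j<\tau_j\le\kappa e_j+\frac{2\Delta-1}{w}\,t_j=t_j+\kappa\lambda_j .
$$

After these visits it can reach any one node $v_i$ with $i\ge J$ by time $\tau_J+(t_i-t_J)/w\le t_i$. It can therefore follow the route that Lemma 1 provides for $v_J,\dots,v_m$ and $\gamma=\gamma_p$. That route meets the remaining windows because $B\le\kappa$. ∎

A *sweeping policy* keeps a *confirmed* path $p$, initially $s$. It visits the nodes $v(q)$ for the one-edge extensions $q$ of $p$ in some order, each at a time no earlier than $t(q)$. As soon as some $v(q)$ shows the time-stamp $t(q)$, it confirms $q$ and begins a new sweep. Such a policy is local, and on a tree it is node-sweeping.

**Proposition 1.** *Suppose a policy of speed $u$ and delay $D$ has an $a$-guide, and let $w\ge w_a$. Then there is a sweeping policy of speed $w$ and delay $\kappa D$ with the following properties.*

1. *If the given policy guarantees capture, so does the sweeping policy.*
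2. *On a tree, the sweeping policy captures on every evader path on which the given policy does, and no later.*

*Proof.* The case $D=0$ is trivial. Otherwise, the pursuer enters at time $\kappa D$, which lies in the window of $s$. For each confirmed path it uses the route of Lemma 2, flying directly between consecutive nodes. By induction, each path that it confirms is confirmed during that path's window.

Whenever $p$ is confirmed, the evader was at $v(p)$ at time $t(p)$. Unless $v(p)$ is a goal, the evader's next node will show the expected time-stamp, so the sweep confirms some extension. The confirmed path therefore grows until it reaches a goal. On a tree it is the evader's path. On other networks it may differ from the evader's path, but the evader is at each of its nodes at the corresponding time.

Suppose the given policy captures at a prefix $q$ of the final confirmed path. Then $\lambda(q)=0$, and the window of $q$ is the single time $t(q)$. The sweeping pursuer and the evader are both at $v(q)$ at that time. This proves both statements. ∎

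## 4 The Speed Needed to Replace Alarms

To apply Proposition 1, we take $e(p)$ to be the time at which the two players would meet if they headed straight for each other at time $t(p)$, or $D$ if that is later.

**Lemma 3.** *Every alarm policy of speed $u$ has a $u$-guide. Moreover, for each one-edge extension $q$ of $p$, this guide satisfies*

$$
\|\gamma_p(\tau)-v(q)\|\le(u+1)\lambda(q)+u(\tau-t(q))\qquad\text{for all }\tau\ge t(q). \tag{2}
$$

*Proof.* Define

$$
\delta(p)=\|\gamma_p(t(p))-v(p)\|,\qquad e(p)=\max\Big\{D,\ t(p)+\frac{\delta(p)}{u+1}\Big\},\qquad \lambda=e-t.
$$

Scenarios $p$ and $q$ agree before time $t(q)$, so $\gamma_p(t(q))=\gamma_q(t(q))$. Since $\gamma_p$ is $u$-Lipschitz and $d(v(p),v(q))\le t(q)-t(p)$, we get

$$
\delta(p)\le\delta(q)+(u+1)(t(q)-t(p)).
$$

Hence $e(p)\le e(q)$, and clearly $e(s)=D$. The bound $\|\gamma_p(t(q))-v(q)\|=\delta(q)\le(u+1)\lambda(q)$ gives (2), which implies the second property of a guide. Finally, capture at $q$ means that $\delta(q)=0$ and $t(q)\ge D$, so $\lambda(q)=0$. ∎

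We can now solve Problem 1.

**Theorem 1.** *Let $\Delta\ge2$ and $u>0$, and let $w_+$ be the unique solution $w>u$ of*

$$
\Big(1+\frac1u\Big)\left[\Big(\frac{w+u}{w-u}\Big)^{\Delta-1}-1\right]+\frac{2\Delta-1}{w}=1 .
$$

1. *If $w\ge w_+$, every instance of out-degree at most $\Delta$ satisfies*
$$
D_w\ge\Big(1-\frac{2\Delta-1}{w}\Big)A_u ,
$$
*and sweeping policies achieve this bound. The factor cannot be increased, even on trees.*
2. *If $w<w_+$, there is a tree of out-degree $\Delta$ with $A_u>0$ and $D_w=0$.*

The inequality follows from Lemma 3 and Proposition 1. The two negative statements hold against all local policies, and are proved in Appendix A.

The construction there explains the two terms of the equation. The source has $\Delta-1$ children that are goals, and one distant child $b$. The goals are timed so that the pursuer never has a long enough gap to inspect $b$, which accounts for the first term. Below $b$ lies a deep $\Delta$-ary tree in which tracing the evader costs distance $2\Delta-1$ per level, which accounts for the second.

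Because Proposition 1 works path by path, it also applies to teams and to policies that do not guarantee capture.

**Corollary 1.** *Consider a tree of out-degree at most $\Delta$ and a team of pursuers of speed $u$ and delay $D$ that all receive the alarms. For $w\ge w_+$, there is an equally large team of node-sweeping pursuers of speed $w$ and delay $\kappa D$ that never communicate, and that captures on every path on which the first team does, no later than the first team.*

*Proof.* The trajectory of each member of the first team is determined by the alarms, so it is an alarm policy. Apply Lemma 3 and part 2 of Proposition 1 to each member separately. ∎

## 5 Networks in the Plane

The networks behind Theorem 1 use a general metric. In the plane, $\Delta$ nearby sensors can be toured at a cost of order $\sqrt\Delta$, so one might expect a sublinear threshold. However, the goals that keep the pursuer occupied can be placed on a line. The threshold therefore stays linear in $\Delta$, with a smaller constant.

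**Theorem 2.** *Fix $u>0$ and $0<\varepsilon<1$, and let*

$$
\omega=\frac{2u}{\ln\frac{2u+1}{u+1}} .
$$

*The following hold for all sufficiently large $\Delta$.*

1. *If $w\ge(1+\varepsilon)\omega\Delta$, then $D_w\ge(1-\varepsilon)A_u$ for every instance of out-degree at most $\Delta$ in which $d$ is the Euclidean distance between points of the plane. Sweeping policies achieve this bound.*
2. *If $w\le(1-\varepsilon)\omega\Delta$, there is a tree of out-degree $\Delta$, with $\Delta+2$ nodes on a line, such that $A_u>0$ and $D_w=0$.*

In the plane, then, the worst-case fraction of the delay that can be retained rises from zero to nearly one around $w=\omega\Delta$. The proof is in Appendix B.

## 6 The Worst-Case Loss of Node-Sweeping Policies

We now turn to Problem 2. An alarm pursuer can move away from a node and turn back only if that node sounds. A local pursuer has to approach the node's subtree before it can learn anything about it. This reverses the sign of $a$.

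**Lemma 4.** *Consider a local policy of speed $u$ on a tree. Modify it so that, once it has entered and all goal arrival times have passed, it tours every node. The resulting policy has a $(-u)$-guide.*

*Proof.* Put $e(s)=D$. For a child $q$ of $p$, let $e(q)$ be the first time at which $\gamma_p$ reads a node in the subtree rooted at $q$. This time is finite and at least $t(q)$. Put $\lambda=e-t$.

If $p=s$, then $e(q)\ge D$. Otherwise, let $p'$ be the parent of $p$. Scenarios $p'$ and $p$ differ only at the sensor $p$, and only from time $t(p)$ on. Hence $\gamma_p=\gamma_{p'}$ on $[0,e(p)]$. It follows that $\gamma_p$ reads nothing in the subtree of $p$ before $e(p)$, so $e(q)\ge e(p)$.

At time $e(q)$, the curve $\gamma_p$ is at a node $z$ in the subtree of $q$ with $d(q,z)\le t(z)-t(q)\le\lambda(q)$. Thus, for $0\le x\le1$,

$$
\|\gamma_p(t(q)+x\lambda(q))-q\|\le\lambda(q)+u(1-x)\lambda(q)=\lambda(q)\,r(x).
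$$

Finally, capture at $q$ means that $\gamma_p(t(q))=\gamma_q(t(q))=q$, so $\lambda(q)=0$. ∎

**Theorem 3.** *Let $\Delta\ge2$ and $u>0$, and let $w_-$ be the unique solution $w>u$ of*

$$
\Big(1+\frac1u\Big)\left[1-\Big(\frac{w-u}{w+u}\Big)^{\Delta-1}\right]+\frac{2\Delta-1}{w}=1 .
$$

1. *If $w\ge w_-$, every tree of out-degree at most $\Delta$ satisfies $S_w\ge\big(1-\frac{2\Delta-1}{w}\big)D_u$. The factor cannot be increased.*
2. *If $w<w_-$, there is a tree of out-degree $\Delta$ with $D_u>0$ and $S_w=0$.*

The inequality follows from Lemma 4 and Proposition 1, and the rest is proved in Appendix A.

Theorem 3 of [11] states that the maximum delay over node-sweeping policies on an $n$-node tree can be computed in time $O((\Delta+1)!\,n)$. Our results supply tight guarantees for that algorithm. When run at speed $w$, it returns at least $\kappa D_u$ if $w\ge w_-$, and at least $\kappa A_u$ if $w\ge w_+$.

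## 7 Numerical Evaluation of the Thresholds

For $\Delta=2$, both threshold equations are quadratic, with solutions

$$
w_+=\frac{3u+5+\sqrt{9u^2+18u+25}}{2},\qquad w_-=\frac{u+5+\sqrt{u^2+22u+25}}{2}.
$$

Hence $3u+4<w_+<3u+5$ and $u+5<w_-<u+8$. At $u=1$, the thresholds are $4+\sqrt{13}$ and $3+2\sqrt3$. The following table gives rounded values.

| $u$ | $w_+$, $\Delta=2$ | $w_-$, $\Delta=2$ | $w_+$, $\Delta=3$ | $w_-$, $\Delta=3$ |
|---|---|---|---|---|
| 1 | 7.61 | 6.46 | 14.25 | 11.80 |
| 2 | 10.42 | 7.77 | 19.84 | 14.22 |
| 10 | 34.12 | 16.79 | 66.09 | 29.57 |

For fixed $\Delta$ and $u\to\infty$, the threshold equations force $B\to1$. This gives

$$
\frac{w_+}{u}\to\frac{2^{1/(\Delta-1)}+1}{2^{1/(\Delta-1)}-1}\ge3,\qquad \frac{w_-}{u}\to1 .
$$

For $u=1$ and $\Delta\to\infty$, we have $w_+/\Delta\to2/y\approx6.66$, where $y$ solves $2\exp(y)+y=3$. The corresponding constant in the plane is $\omega\approx4.93$.

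The experiment in [11] has $\Delta=3$ and $u=w=2$, and shows a loss of less than one percent from node-sweeping. Since $w_->u$, Theorem 3 shows that on other trees with the same parameters, and a general metric, the whole delay is lost.

## 8 Conclusions and Future Work

We determined the speed at which a pursuer that visits sensors can replace one that receives alarms on networks of bounded out-degree, together with the fraction of the delay that it retains. Sweeping policies are optimal for this purpose in the worst case. We also found the asymptotic threshold in the plane and the exact worst-case cost of node-sweeping on trees. The exact planar threshold for small $\Delta$ remains open. It would also be useful to know how the threshold falls when only some sensors have transmitters, and what capture probability a randomized local pursuer can guarantee below it.

## Appendix A: Proof of the Negative Statements in Theorems 1 and 3

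We treat both theorems together.

- For Theorem 1, let $a=u$. The *benchmark* is an alarm policy of speed $u$, and a *competitor* is any local policy of speed $w$.
- For Theorem 3, let $a=-u$. The benchmark is a local policy of speed $u$, and a competitor is any node-sweeping policy of speed $w$.

### A.1 A Tree That Is Slow to Search

Both networks below contain a *funnel*. This is a complete $\Delta$-ary tree of height $h$, with root $b$ and unit evader travel times. Write $T=t(b)$, so that a node at level $j$ of the funnel has arrival time $T+j$.

Each of the $N=\Delta^h$ nodes at level $h$ has a single child, which is a goal. We call these children *exits* and do not count them as funnel nodes. Their arrival times and a parameter $\eta$ are as follows.

- If $a=u$, every exit has arrival time $T+h+3+3/u$, and $\eta=3$.
- If $a=-u$, exit $i\in\{1,\dots,N\}$ has arrival time $T+h+3+3/u+i/(Nu)$, and $\eta=1/N$.

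Put $K=4+4/u$. In both cases, all exit times are at most $T+h-1+K$.

Define a distance $\rho$ between distinct nodes of the network. Between two exits it is $\eta$, and between an exit and a non-exit it is $3$. Between two non-exits it is the number of edges on the undirected path joining them, truncated at $3$. This is a metric, since it joins two metric spaces of diameter at most $3$ at distance $3$.

Each network assigns a real coordinate $\pi$ to every node and uses the metric

$$
d(v,v')=\max\{\rho(v,v'),\ |\pi(v)-\pi(v')|\}.
$$

Fix a competitor. For a funnel node $z$ at a level less than $h$, let $\varphi(z)$ be the first time at which $\gamma_z$ reads a funnel node strictly below $z$. Put $\varphi(z)=\infty$ if there is no such time.

**Lemma 5.** *Suppose $\kappa>0$. Let $z$ be a funnel node at level $j_0<h$ such that the competitor captures neither at $z$ nor at any ancestor of $z$. If*

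$$
\varphi(z)>T+j_0+\kappa(h-j_0)+K,
$$

*then the competitor does not guarantee capture.*

*Proof.* We first show that every funnel node $v$ at level at most $h-2$ has a child $c$ with

$$
\varphi(c)\ge\varphi(v)+\frac{2\Delta-1}{w}. \tag{3}
$$

For each child $c_i$ of $v$, let $\psi_i$ be the first time at which $\gamma_v$ reads a funnel node in the subtree rooted at $c_i$. Order the children so that $\varphi(v)=\psi_1\le\dots\le\psi_\Delta$, and take $c=c_\Delta$. By locality, $\gamma_c=\gamma_v$ up to time $\psi_\Delta$, and so $\varphi(c)\ge\psi_\Delta$.

If $\varphi(c)=\infty$, then (3) holds. Otherwise, between times $\psi_1$ and $\varphi(c)$, the curve $\gamma_c$ visits the subtrees of $c_1,\dots,c_{\Delta-1}$ in order and then a node strictly below $c$. Each of the first $\Delta-2$ moves has length at least $2$, and the last has length at least $3$. This proves (3).

Starting from $z_{j_0}=z$ and applying (3) repeatedly, we obtain a descending path $z_{j_0},\dots,z_{h-1}$ with

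$$
\varphi(z_j)\ge\varphi(z)+(1-\kappa)(j-j_0)>T+j+K .
$$

Capture at a child of $z_j$ would imply $\varphi(z_j)\le T+j+1$. So there is no capture along this path, or at any child of $z^*=z_{h-1}$. Moreover, $\varphi(z^*)$ exceeds every exit time.

Suppose $a=u$, and let $H$ be the common exit time. For every evader path through $z^*$, the trajectory equals $\gamma_{z^*}$ on $[0,H]$. There are $\Delta\ge2$ exits below $z^*$, and $\gamma_{z^*}(H)$ is at most one of them. The evader escapes through another.

Suppose $a=-u$, and let $H$ be the earliest arrival time of an exit below $z^*$. Assume that $\gamma_{z^*}$ first reaches an exit at a time $\tau\le H$. Then every evader path through $z^*$ produces this same trajectory up to $\tau$, with the same observations before $\tau$. The pursuer thus visits an exit without having identified the eventual states of the children of $z^*$, which a node-sweeping policy cannot do. Hence no exit is visited by time $H$ on any of these paths, and the evader escapes through the earliest exit below $z^*$. ∎

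### A.2 The Factor $\kappa$ Cannot Be Increased

Let $w\ge w_a$. Take the funnel and its exits alone, with $s=b$, $T=0$ and $\pi\equiv0$. Every edge satisfies $d\le\ell$.

The benchmark enters at time $h$. If $a=u$, the alarms have already identified the exit, and the benchmark reaches it in time $3/u$. If $a=-u$, it flies to exit $1$ and then visits each exit at its arrival time. In both cases, it guarantees capture with delay $h$.

A competitor with delay $D>0$ does not capture at $b$ and has $\varphi(b)\ge D$. By Lemma 5, it can guarantee capture only if $D\le\kappa h+K$. The ratio of the two maximum delays is therefore at most $\kappa+K/h$, which tends to $\kappa$ as $h\to\infty$. ∎

### A.3 No Positive Delay Below the Threshold

By monotonicity in $w$, we may assume that $u<w<w_a$, with $w$ so close to $w_a$ that $0<\kappa<B<1$. Choose $w'\in(w,w_a)$. In this subsection, $x_k$, $y_k$ and $B'=y_{\Delta-1}$ are computed with $w'$ in place of $w$, while $\kappa$ still refers to $w$. Then $\kappa<B'<1$. For $k\le\Delta-1$, we thus have $x_k<1$ and $r(x_k)\ge1$. Fix

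$$
0<\varepsilon<\min\{B'-\kappa,\ 1-w/w'\},
$$

and let $h$ be sufficiently large.

**The network.** The children of $s$ are the funnel root $b$ and $\Delta-1$ goals $g_1,\dots,g_{\Delta-1}$. Put $T=(u+1)h$, and assign coordinates and arrival times as follows.

| Node | Coordinate $\pi$ | Arrival time |
|---|---|---|
| $s$ | $0$ | $0$ |
| $g_k$ | $ax_kh$ | $T+x_kh$ |
| funnel node at level $j$ | $-(u+1)h+j$ | $T+j$ |
| exit | $-uh$ | as in A.1 |

The edges leaving $s$ have $d\le T\le\ell$. Funnel edges have $d=\ell=1$, and edges into exits have $d=3\le\ell$. So this is a valid instance.

**The benchmark succeeds with delay $T$.** For large $h$, consecutive distances along $s,g_1,\dots,g_{\Delta-1}$ equal the differences in $\pi$. A pursuer of speed $u$ that leaves $s$ at time $T$ can therefore meet every $g_k$ at its arrival time.

If $a=-u$, it does so and continues to exit $1$, arriving at time $T+h$. It then visits every exit at its arrival time.

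If $a=u$, it follows the goals $g_k$ unless $b$ sounds at time $T$. In that event, it flies to an arbitrary exit, arriving at time $T+h$. The alarms have then identified the correct exit, which it reaches in a further time of at most $3/u$.

**Every competitor with positive delay fails.** Suppose that such a competitor guarantees capture. It does not capture at $s$, so it captures at every $g_k$. Scenarios $s$ and $g_k$ agree before $t(g_k)$, and hence

$$
\gamma_s(T+x_kh)=g_k\qquad\text{for }1\le k\le\Delta-1 .
$$

Let $I=[T,\,T+B'h]$ and $j_0=\lfloor\varepsilon h\rfloor$. By (1), each time in $I$ is within $r(x_k)h/w'$ of $T+x_kh$ for some $k$. The distance from $g_k$ to a funnel node at level at most $j_0$ is at least

$$
(r(x_k)-\varepsilon)h\ \ge\ (1-\varepsilon)\,r(x_k)h\ >\ w\cdot\frac{r(x_k)h}{w'} .
$$

Thus $\gamma_s$ visits no such node during $I$.

Distinct funnel nodes are at distance at least $1$, so $\gamma_s$ visits at most $wh+1$ of them during $I$. For large $h$, this is less than $\Delta^{j_0}$. Hence there is a node $z$ at level $j_0$ such that $\gamma_s$ visits no funnel node in the subtree of $z$ during $I$.

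No funnel node can be read before time $T$. By locality, $\gamma_z=\gamma_s$ up to time $T+B'h$. The same holds for the ancestors of $z$, so there is no capture at $z$ or at any of them. Furthermore, for large $h$,

$$
\varphi(z)\ge T+B'h>T+\varepsilon h+\kappa h+K\ge T+j_0+\kappa(h-j_0)+K .
$$

By Lemma 5, the competitor does not guarantee capture, a contradiction. ∎

## Appendix B: Proof of Theorem 2

Throughout, $a=u$. If $w=c\Delta$ for a constant $c>0$, then

$$
B\to\Big(1+\frac1u\Big)\big(\exp(2u/c)-1\big)\qquad\text{as }\Delta\to\infty .
$$

The limit is strictly decreasing in $c$ and equals $1$ at $c=\omega$. By monotonicity in $w$, it suffices to treat $w=(1\pm\varepsilon)\omega\Delta$.

### B.1 Above the Threshold

Let $w=(1+\varepsilon)\omega\Delta$. Fix $\theta\in(0,\varepsilon]$ such that $B\le1-2\theta$ for all large $\Delta$. We prove the conclusion of Lemma 2 for the guide of Lemma 3, with $1-\theta$ replacing $\kappa$ in the windows. The proof of Proposition 1 then gives $D_w\ge(1-\theta)A_u$.

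Few [4] showed that any $m$ points in a unit square lie on a path of length $O(\sqrt m)$. Hence there is an absolute constant $C\ge1$ such that any set of at most $\Delta$ points in a disc of radius $R$ lies on a closed tour from the center of length at most $C\sqrt\Delta R$. Put $\zeta=4C\sqrt\Delta/w$, so that $\zeta\ge1/w$ and $\zeta\to0$. Take $\Delta$ large enough that

$$
\zeta\le\theta^2/8\qquad\text{and}\qquad(1-\theta)\frac{1+\zeta}{1-\zeta}\le1-\frac\theta2 .
$$

Use the notation in the proof of Lemma 2, with $t(p)=0$. Put $e_0=\lambda(p)$ and $\tau_0=(1-\theta)e_0$. The pursuer waits at $v(p)$ until time $\tau_0$.

**Nodes with $t_i\le\tau_0$.** Group these nodes by the integer $j$ for which $2^{j-1}<t_i\le2^j$. Group $j$ lies within distance $2^j$ of $v(p)$. Tour the nonempty groups in increasing order of $j$. The tour containing $v_i$ starts no earlier than $\tau_0\ge t_i$, and ends by time

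$$
\tau_0+\frac{C\sqrt\Delta\,2^{j+1}}{w}\le\tau_0+\zeta t_i\le(1-\theta)e_i+\theta t_i=t_i+(1-\theta)\lambda_i .
$$

So these windows are met, and the pursuer is back at $v(p)$ by time $(1+\zeta)\tau_0$.

**Nodes with $t_i>\tau_0$.** The pursuer can reach any one of these nodes by time

$$
t_i'=\max\{t_i,\ (1+\zeta)\tau_0+\zeta t_i\}.
$$

Put $\xi_i=t_i'-t_i$, so that $0\le\xi_i\le2\zeta t_i$. If $\xi_i>0$, then

$$
t_i<\tau_0\,\frac{1+\zeta}{1-\zeta}\le\Big(1-\frac\theta2\Big)e_0,
$$

and hence $\lambda_i\ge e_0-t_i\ge\theta t_i/2$. In all cases, therefore, $\xi_i\le(4\zeta/\theta)\lambda_i\le\theta\lambda_i/2$.

By (2), the hypothesis of Lemma 1 holds for $\gamma_p$ with the parameters $t_i'$ and $\lambda_i+\xi_i$. The resulting route visits $v_i$ no earlier than $t_i$, and no later than

$$
t_i+\xi_i+B(\lambda_i+\xi_i)\le t_i+(1-2\theta)\lambda_i+2\xi_i\le t_i+(1-\theta)\lambda_i .
$$

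All windows are thus met. ∎

### B.2 Below the Threshold

Let $w=(1-\varepsilon)\omega\Delta$. For large $\Delta$, we have $w>u$ and $B>1+1/w$. By continuity, there is a speed $w'>w$ whose value of $B$ is $B'=1+1/w'$. Compute $x_k$ and $y_k$ with $w'$ in place of $w$. By (1),

$$
1-x_{\Delta-1}=\frac{r(x_{\Delta-1})-1}{w'}>0. \tag{4}
$$

Place $s$ at the origin of the real line, and put $T=u+1$. The children of $s$ are a node $b$ at position $-(u+1)$ with arrival time $T$, and goals $g_k$ at positions $ux_k$ with arrival times $T+x_k$, for $1\le k\le\Delta-1$. The only child of $b$ is a goal $g$ at position $-u$ with arrival time $T+1$. Every edge satisfies $d\le\ell$.

An alarm pursuer of speed $u$ can enter at time $T$. It flies to $g$ if $b$ sounds, and through $g_1,\dots,g_{\Delta-1}$ otherwise. Hence $A_u\ge T$.

Suppose a local policy of speed $w$ guarantees capture with a positive delay. As in A.3, $\gamma_s(T+x_k)=g_k$ for all $k$. Since $d(b,g_k)=r(x_k)$ and $w<w'$, equation (1) shows that $\gamma_s$ does not visit $b$ during $[T,\,T+B']$.

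Against the evader path through $b$, the pursuer therefore follows $\gamma_s$ until time $T+1$, and it does not capture at $b$. To capture at $g$, it would have to travel the distance $d(g_{\Delta-1},g)=r(x_{\Delta-1})-1$ in time $1-x_{\Delta-1}$. By (4), this requires speed $w'>w$, a contradiction. Hence $D_w=0$. ∎
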